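# A Short Proof of Byzantine Resilience for Learnable Aggregation Weights

Claude

*Autonomous unpublished manuscript*

## Abstract

FedLAW defends federated learning against Byzantine clients by choosing the aggregation weights that minimize the weighted loss after one gradient step. Its resilience theorem, due to Parsa, Daghestani, Teixeira and Johansson, bounds the bias of the aggregate by an explicit radius. We give a short proof of this bound, for the same step sizes and the same number of attackers, with a radius that is never larger. The proof shows that the selected clients have small variance, and that two overlapping sets of small variance have close means. One qualification is unavoidable. The original argument treats the selected clients as non-random, and without that convention the printed statement is false, as we show with four clients. We prove the bound under that convention. We also prove it for fully adaptive selection when two heterogeneity conditions are imposed on sampled values in place of means.

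## 1 Introduction

In federated learning, a server trains a model by combining gradients that clients compute on their own data. Some clients may be Byzantine and send misleading vectors. Blanchard et al. (2017) call an aggregation rule resilient if its expected output still makes an acute angle with the true gradient, and its moments are controlled by those of the honest gradients.

Parsa et al. (2026) proposed FedLAW, in which the aggregation weights are optimized together with the model. Their Theorem 2, the subject of this paper, states that the optimal weights give a resilient rule on heterogeneous data. The only proof we know is the one in their Appendix F. It introduces a full-batch aggregator and an auxiliary vector in which attackers are replaced by copies of honest clients. It then estimates the distances between honest and Byzantine gradients pair by pair, converting each estimate from mini-batch to full-batch gradients.

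Robust statistics suggests a shorter route. Comparing two sets through their intersection is the basic argument of Steinhardt et al. (2018), and the variance form of it that we use appears in Zhu et al. (2020, Lemma C.2). Allouah et al. (2023b) analyze a rule that averages a subset of smallest spread. Sharma et al. (2026, Section 11) report a formally verified bound for the minimum-variance rule. With $b$ attackers among $n$ clients, the natural coefficient in such bounds is $b/(n-2b)$, which no rule can beat against unrestricted attacks (Allouah et al., 2023a). We observe that FedLAW is, up to explicit error terms, a minimum-variance rule. The Taylor expansion of its objective and the comparison with the honest weights are taken from Parsa et al.

**Contributions.**

- We reduce the resilience theorem to one deterministic inequality, proved in three short steps (Lemma 1). No auxiliary aggregators or pairwise distances are needed.
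- We recover the original radius, and replace its factor $b$ by $b/(n-2b)$ up to constants (Theorem 1).
- We show that the printed hypotheses alone do not imply the bound (Proposition 1), and give a correction that holds under the printed gradient assumptions (Corollary 1).

## 2 Notation and Model

### 2.1 Notation

We fix one round and omit its index. Norms of vectors are Euclidean. Client $i$ is described by a vector $x_i\in\mathbb R^d$ and a loss value $\ell_i$. For a set $T$ of clients, $\bar x_T$ and $\bar\ell_T$ are the averages over $T$, and

$$
V_T=\frac1{|T|}\sum_{i\in T}\|x_i-\bar x_T\|^2=\frac1{|T|}\sum_{i\in T}\|x_i\|^2-\|\bar x_T\|^2. \tag{1}
$$

As in Parsa et al., $\mathbb E$ averages over the datasets. The mini-batch draws are held fixed in $\mathbb E$, and $\overline{\mathbb E}$ averages over both.

### 2.2 Model

There are $n$ clients, of which $b$ are Byzantine. The honest ones form a set $\mathcal H$ of size $s=n-b$. Each honest client has a random dataset of fixed finite size. It draws $B$ positions in that dataset uniformly, independently of each other and of the data. Its mini-batch gradient and loss at the current model $\theta$ are $x_i$ and $\ell_i$, and its full-batch gradient is $v_i=\nabla f_i(\theta)$. Put

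$$
g_i=\mathbb E v_i,\qquad g=\frac1s\sum_{i\in\mathcal H}g_i,\qquad \mu_i=\overline{\mathbb E}\,\ell_i,\qquad \bar\mu=\frac1s\sum_{i\in\mathcal H}\mu_i,\qquad M=\max_{i\in\mathcal H}\|x_i\|.
$$

A Byzantine client replaces its gradient by a vector $x_j$ that may depend on all data and draws. As in the original theorem, its loss value is not corrupted. Corollary 1 removes this restriction.

## 3 Byzantine-Robust Aggregation with Learnable Weights

FedLAW minimizes $\sum_i w_if_i(\theta-\alpha\sum_jw_jx_j)$ over a sparse capped simplex. In the resilience analysis of Parsa et al., the weights sum to one, at most $s$ are nonzero, and each lies in $[0,1/s]$. A feasible weight vector is therefore uniform on a set $T$ of size $s$. Write $J(T)$ for its objective value. For $L$-smooth losses with values $\ell_i$ and gradients $x_i$ at $\theta$, Taylor's theorem gives

$$
\Big|J(T)-\bar\ell_T+\alpha\|\bar x_T\|^2\Big|\le\frac{L\alpha^2}{2}\|\bar x_T\|^2. \tag{2}
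$$

Parsa et al. (Appendix F) define the objective under attack by substituting the mini-batch and Byzantine vectors into this expansion. Accordingly, we allow any $J$ that satisfies (2). The selected set and the aggregate are

$$
\Lambda\in\operatorname*{argmin}_{|T|=s}J(T),\qquad \tilde F=\bar x_\Lambda.
$$

## 4 Theoretical Analyses

### 4.1 Byzantine-resilient Analysis

**Assumption 1.**

- **(A1) Smoothness.** The objective satisfies (2).
- **(C1) Sampling.** $\|\nabla f_i(\theta;z)-v_i\|\le R$ for each honest $i$ and each of its data points $z$.
- **(D1) Direction and variance.** $\frac1s\sum_{i\in\mathcal H}\|g_i-g\|^2\le H^2$, and $\mathbb E\|v_i-g_i\|^2\le d\sigma^2$ for each honest $i$.
- **(E1) Attack.** $\|x_j\|\le M$ for each Byzantine $j$.

The two remaining conditions bound the heterogeneity of magnitudes and of losses. They can be imposed on means,

$$
\max_{i\in\mathcal H}\big|\|g_i\|^2-\|g\|^2\big|\le K^2,\qquad \frac1n\sum_{i=1}^n|\mu_i-\bar\mu|\le\varepsilon, \tag{D2}
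$$

or on sampled values,

$$
\mathbb E\max_{i\in\mathcal H}\big|\|x_i\|^2-\|g\|^2\big|\le K^2,\qquad \frac1n\sum_{i=1}^n\mathbb E|\ell_i-\bar\mu|\le\varepsilon. \tag{D3}
$$

The two forms coincide when there is no noise. Parsa et al. assume Assumption 1 and (D2). They print the loss average over $\mathcal H$ only, but their proof also applies it to the attacked clients, and this is necessary (Section C).

For $\delta\in(0,1)$, their constants are

$$
\varepsilon_S=\sqrt{\frac{2R^2\log(2d/\delta)}{B}},\qquad C_{\rm het}=\frac{4b}{s}K^2+2H^2+\frac{2(2n-b-2)}{s}d\sigma^2+\frac{2n}{s}\varepsilon_S^2,
$$

$$
\eta=\sqrt{2b\Big(\frac\varepsilon\alpha+C_{\rm het}+L\alpha\Big(\frac{H^2}2+\frac{K^2}2+d\sigma^2+\varepsilon_S^2\Big)\Big)}+\frac{2b}{\sqrt s}H+\varepsilon_S.
$$

Ours are

$$
\rho=\frac b{n-2b},\qquad W=H^2+d\sigma^2+\varepsilon_S^2,
$$

$$
Q=4W+\frac{2b}{s}K^2+\frac{2\varepsilon}\alpha+L\alpha\big(\|g\|^2+K^2\big),\qquad \eta^\star=\sqrt{2\rho Q}+\varepsilon_S.
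$$

**Theorem 1 (Byzantine resilience).** *Let Assumption 1 hold, let $2b+2\le n$, and let $\alpha>0$ satisfy $L\alpha\le1$ and $2L\alpha\|g\|^2\le C_{\rm het}$.*

1. ***(Adaptive selection.)*** *There is a set $\Omega$ of mini-batch draws, of probability at least $1-\delta$ and not depending on the attack, on which (D3) implies*
$$
\|\mathbb E\tilde F-g\|\le\eta^\star\le\eta. \tag{3}
$$
2. ***(Fixed selection.)*** *Suppose that (D2) holds, and that $\Lambda$ and an honest index attaining $M$ are non-random. Then (3) holds with $\overline{\mathbb E}$ in place of $\mathbb E$, with no failure probability.*

*In each case, with the corresponding expectation, $\mathbb E\|\tilde F\|^r\le\sum_{i\in\mathcal H}\mathbb E\|x_i\|^r$ for $r=2,3,4$. If $\eta<\|g\|$, then $\langle\mathbb E\tilde F,g\rangle\ge(\|g\|-\eta)\|g\|>0$, and the angle $\zeta$ between $\mathbb E\tilde F$ and $g$ satisfies $\sin\zeta\le\eta/\|g\|$.*

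*Proof.* See Section A. ∎

Item 2 is the setting in which the original proof operates. That proof averages over data and batches, moves expectations inside sums over the selected and discarded clients, and treats the index of the largest honest gradient as fixed. Item 1 needs no such convention. In both items, if $b/n<1/2$ and the other parameters are fixed, $\eta^\star$ stays bounded as $n$ grows, while $\eta$ grows like $\sqrt n$.

### 4.2 Analysis of the Hypotheses

The original statement cannot be proved from its printed hypotheses alone.

**Proposition 1.** *There are instances with $n=4$, $b=1$ and a deterministic attack that satisfy Assumption 1, (D2) and the step-size conditions, in which $\eta<6$ and the bias is arbitrarily large. Moreover, neither inequality of (D3) can be replaced in Item 1 by its counterpart in (D2).*

*Proof.* See Section C. ∎

The printed magnitude condition can nevertheless be kept for adaptive selection, at an explicit price.

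**Corollary 1.** *Item 1 of Theorem 1 remains true after either or both of the following changes.*

1. *Use the magnitude condition of (D2) in place of that of (D3). In the constants, replace $K^2$ by $(K+\nu)^2+2\nu\|g\|$, where $\nu^2=2s(d\sigma^2+\varepsilon_S^2)$.*
2. *Let the attackers report arbitrary nonnegative losses. In place of the loss condition, assume $\bar\mu\ge0$ and $\frac1s\sum_{i\in\mathcal H}\mathbb E|\ell_i-\bar\mu|\le\varepsilon$. In the constants, replace $\varepsilon$ by $\varepsilon+b\bar\mu/s$.*

*Proof.* See Section B. ∎

The first change makes the radius grow like $\sqrt{\|g\|}$, and the bias in Proposition 1 grows at that rate. The second gives the radius that Parsa et al. state for corrupted losses in their Appendix G.

## 5 Conclusion

The FedLAW objective favors subsets whose mean is long. Since attackers cannot exceed the largest honest norm, a long mean forces small variance, and small variance forces agreement with the honest clients. This proves the resilience bound once the dependence of the selection on the noise is accounted for. Like the original theorem, our result concerns exact minimizers. We do not address the separate convergence theorem for the alternating algorithm.

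## A Proof of Theorem 1

**Proof roadmap.** We bound the error for each realization, take expectations, and check that $\eta^\star\le\eta$.

### A.1 A deterministic bound

Define

$$
\lambda=\bar\ell_{\mathcal H}-\bar\ell_\Lambda,\qquad \gamma=\frac1s\sum_{i\in\mathcal H\setminus\Lambda}\big(M^2-\|x_i\|^2\big).
$$

**Lemma 1.** *Under (A1) and (E1), with $n>2b$,*

$$
\|\tilde F-\bar x_{\mathcal H}\|^2\le2\rho\Big[2V_{\mathcal H}+\gamma+\frac{\lambda/\alpha+L\alpha M^2}{1+L\alpha/2}\Big]. \tag{4}
$$

*Proof.* **The selected mean is long.** By (2) and optimality,

$$
\bar\ell_\Lambda-\alpha\big(1+\tfrac{L\alpha}2\big)\|\tilde F\|^2\le J(\Lambda)\le J(\mathcal H)\le\bar\ell_{\mathcal H}-\alpha\big(1-\tfrac{L\alpha}2\big)\|\bar x_{\mathcal H}\|^2.
$$

Rearranging and using $\|\bar x_{\mathcal H}\|\le M$ gives

$$
\big(1+\tfrac{L\alpha}2\big)\big(\|\bar x_{\mathcal H}\|^2-\|\tilde F\|^2\big)\le\lambda/\alpha+L\alpha M^2. \tag{5}
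$$

**The selected variance is small.** The set $\Lambda$ replaces the vectors of $\mathcal H\setminus\Lambda$ by equally many vectors of norm at most $M$. So (1) gives

$$
V_\Lambda\le V_{\mathcal H}+\gamma+\|\bar x_{\mathcal H}\|^2-\|\tilde F\|^2. \tag{6}
$$

**The two means are close.** The set $I=\Lambda\cap\mathcal H$ has size $p\ge n-2b$. For $T\in\{\Lambda,\mathcal H\}$,

$$
\bar x_I-\bar x_T=\sum_{i\in T}\Big(\frac{\mathbf 1_{i\in I}}p-\frac1s\Big)(x_i-\bar x_T).
$$

The squares of the coefficients sum to $1/p-1/s$. Cauchy–Schwarz therefore gives $\|\bar x_I-\bar x_T\|^2\le(s/p-1)V_T\le\rho V_T$. Hence $\|\tilde F-\bar x_{\mathcal H}\|^2\le2\rho(V_\Lambda+V_{\mathcal H})$. Substituting (6) and then (5) proves (4). ∎

### A.2 Taking expectations

We show that the bracket in (4) has expectation at most $Q$. Both items use $|\mathcal H\setminus\Lambda|=|\Lambda\setminus\mathcal H|\le b$ and $n\le2s$, together with

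$$
V_{\mathcal H}\le\frac1s\sum_{i\in\mathcal H}\|x_i-g\|^2,\qquad
\lambda=\frac1s\sum_{i\in\mathcal H\setminus\Lambda}(\ell_i-\bar\mu)-\frac1s\sum_{j\in\Lambda\setminus\mathcal H}(\ell_j-\bar\mu). \tag{7}
$$

**Item 1.** We use Hoeffding's inequality in a separable Hilbert space (Pinelis, 1994, Theorem 3.5). It states that independent, mean-zero $Y_1,\dots,Y_B$ of norm at most $R$ satisfy

$$
\Pr\Big(\Big\|\frac1B\sum_kY_k\Big\|>\tau\Big)\le2e^{-B\tau^2/(2R^2)}.
$$

Let $z_{i,k}$ be the $k$-th sample of client $i$. For fixed draws, regard $Y_k=(\nabla f_i(\theta;z_{i,k})-v_i)_{i\in\mathcal H}$ as a function of the datasets, with squared norm $\frac1s\sum_i\mathbb E\|Y_{k,i}\|^2$. As the draws vary, the $Y_k$ take finitely many values, are independent and have mean zero. Their norms are at most $R$ by (C1). Thus the event

$$
\Omega=\Big\{\frac1s\sum_{i\in\mathcal H}\mathbb E\|x_i-v_i\|^2\le\varepsilon_S^2\Big\}
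$$

has probability at least $1-\delta$. On $\Omega$, Jensen's inequality gives $\|\mathbb E\bar x_{\mathcal H}-g\|\le\varepsilon_S$.

By (D1), $\frac1s\sum_{i\in\mathcal H}\mathbb E\|v_i-g\|^2\le H^2+d\sigma^2$, so (7) gives $\mathbb EV_{\mathcal H}\le2W$ on $\Omega$. From (D3) and (7),

$$
\mathbb E\gamma\le\frac{2b}sK^2,\qquad \mathbb EM^2\le\|g\|^2+K^2,\qquad \mathbb E\lambda\le\frac ns\varepsilon\le2\varepsilon.
$$

The expected bracket is therefore at most $Q$.

**Item 2.** Here $\overline{\mathbb E}x_i=g_i$ for honest $i$, so $\overline{\mathbb E}\bar x_{\mathcal H}=g$. Since $2\log2>1$,

$$
\overline{\mathbb E}\|x_i-g_i\|^2\le d\sigma^2+R^2/B\le d\sigma^2+\varepsilon_S^2.
$$

Hence $\overline{\mathbb E}V_{\mathcal H}\le W$, and (D2) gives $-K^2\le\overline{\mathbb E}\|x_i\|^2-\|g\|^2\le K^2+W$. The indices in $\gamma$, $M$ and $\lambda$ are non-random, so

$$
\overline{\mathbb E}\gamma\le\frac bs(2K^2+W),\qquad \overline{\mathbb E}M^2\le\|g\|^2+K^2+W,\qquad \overline{\mathbb E}\lambda\le2\varepsilon.
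$$

As $b\le s$ and $L\alpha\le1$, the expected bracket is again at most $Q$.

In both items, Lemma 1, Jensen's inequality and the triangle inequality bound the bias by $\sqrt{2\rho Q}+\varepsilon_S=\eta^\star$.

### A.3 Assembling the result

If $b=0$, then $\eta^\star=\eta$. Otherwise $n\ge4$ and $q=n-2b\ge2$, so $8s=4n+4q\le3nq$. Thus $2\rho\le b$ and $8\rho\le3bn/s$. Comparing coefficients, using $2n-b-2\ge n$, gives

$$
\frac{3n}sW+\frac{2b}sK^2\le\frac32C_{\rm het}+\frac{3b}sH^2.
$$

Together with $L\alpha\|g\|^2\le C_{\rm het}/2$, these inequalities yield

$$
2\rho Q\le2b\Big(\frac\varepsilon\alpha+C_{\rm het}+\frac{L\alpha K^2}2\Big)+\frac{3b^2}sH^2\le(\eta-\varepsilon_S)^2.
$$

This proves (3).

The moment bound follows from $\|\tilde F\|\le M$, and the inner-product bound from (3) and Cauchy–Schwarz. Finally, $\|g\|\sin\zeta$ is the distance from $g$ to the line spanned by $\mathbb E\tilde F$, which is at most $\eta$. ∎

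## B Proof of Corollary 1

For the first change, let $N=\max_{i\in\mathcal H}\|x_i-g_i\|$. On $\Omega$,

$$
\mathbb EN^2\le2\sum_{i\in\mathcal H}\big(\mathbb E\|x_i-v_i\|^2+\mathbb E\|v_i-g_i\|^2\big)\le\nu^2.
$$

The magnitude condition of (D2) gives $\|g_i\|\le\|g\|+K$. So for every honest $i$,

$$
\big|\|x_i\|^2-\|g\|^2\big|\le K^2+2(\|g\|+K)N+N^2.
$$

The right side has expectation at most $(K+\nu)^2+2\nu\|g\|$. This is the magnitude condition of (D3) with the new constant. Enlarging $K$ only relaxes the step-size condition.

For the second change, the loss condition was used only to bound $\mathbb E\lambda$. Nonnegative Byzantine losses give $\lambda\le\frac1s\sum_{i\in\mathcal H\setminus\Lambda}\ell_i$, whose expectation is at most $\varepsilon+b\bar\mu/s$. ∎

## C Proof of Proposition 1

Take $\mathcal H=\{1,2,3\}$, $d=2$, $\theta=0$ and $L=1$. Each client holds one data point, so $R=\varepsilon_S=0$ and $\mathbb E=\overline{\mathbb E}$. Use the losses $f_i(y)=\ell_i+\langle x_i,y\rangle+\frac12\|y\|^2$, for which

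$$
J(T)=\bar\ell_T-\alpha(1-\alpha/2)\|\bar x_T\|^2.
$$

Let $\chi$ be a uniform random sign determined by the data of client 3. Client 4 is selected whenever $\mathcal H$ is not optimal.

**Magnitudes.** For $G\ge1$, let all $\ell_i$ equal the same constant $G^2+4$, and set

$$
x_1=x_2=g=(G,0),\qquad x_3=(G+2\chi,0),\qquad x_4=\big(G-1,\sqrt{2G-1}\big).
$$

Then $\|x_4\|=G\le M$. Assumption 1, (D2) and the loss condition of (D3) hold with $H=K=\varepsilon=0$ and $d\sigma^2=4$. Hence $C_{\rm het}=40/3$, and $\eta\le\sqrt{104/3}<6$ for every admissible $\alpha$.

When $\chi=-1$,

$$
\|\bar x_{\{1,2,4\}}\|\ge G-\tfrac13>G-\tfrac23=\|\bar x_{\mathcal H}\|.
$$

So client 4 is selected, and the second coordinate of $\tilde F$ is $\sqrt{2G-1}/3$. When $\chi=1$, that coordinate is nonnegative. Therefore

$$
\|\mathbb E\tilde F-g\|\ge\frac{\sqrt{2G-1}}6.
$$

This exceeds $6$ at $G=841$ and is unbounded in $G$.

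The example survives if the attacked client is evaluated with the uncorrupted loss $f_1$. That change leaves $J(\mathcal H)$ as it is and lowers $J(\{1,2,4\})$ by $\alpha G/9$.

**Losses.** Set

$$
x_1=x_2=x_3=g=(1,0),\qquad x_4=-g,\qquad \ell_1=\ell_2=\ell_4=2,\qquad \ell_3=2+\chi.
$$

Assumption 1, (D2) and the magnitude condition of (D3) hold with $K=\sigma=\varepsilon=0$ and $H=10^{-2}$. The step size $\alpha=10^{-4}$ is admissible, and $\eta<0.04$.

When $\chi=1$, we have $J(\mathcal H)\ge\frac73-\alpha>2\ge J(\{1,2,4\})$, so $\tilde F=g/3$. Since $\tilde F\in\{g,g/3\}$ always, the bias is at least $1/3>\eta$.

Finally, take instead $\ell_1=\ell_2=\ell_3=2$ and $\ell_4=1$. The honest losses are identical and nothing is random, yet $\tilde F=g/3$. So the loss condition in Theorem 1 must include the attacked clients. ∎
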